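# Minimax Collaborative Relaying with Connectivity Failures: When Are Fixed Weights Optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In collaborative relaying (ColRel), each client sends a fixed nonnegative combination of the updates it hears to a parameter server that can only add what arrives. We ask how much variance could be saved if clients could send arbitrary functions of what they hear, subject only to unbiasedness. When the links between clients are reliable, nothing can be saved: optimized ColRel is exactly minimax on every network. When these links are intermittent and the uplinks are weak, forwarding a single update chosen by priority is asymptotically minimax, and the largest possible gain over ColRel is exactly $e/(e-1)$. When the uplinks are strong and the links are reciprocal, ColRel can be suboptimal by an unbounded factor. We remove this loss with a local correction that needs no additional communication. The corrected scheme is within a factor of three of every unbiased scheme on every network.

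## I. Introduction

Federated learning (FL) relies on a parameter server (PS) to average the model updates of many clients. Over wireless channels some of these updates are lost, and the average becomes biased or noisy.

Yemini, Saha, Ozfatura, Gündüz and Goldsmith [1], [2] proposed ColRel for this setting. Clients exchange updates with their neighbors and transmit weighted combinations, which the PS adds without knowing who transmitted. The scheme is therefore compatible with over-the-air computation. The network enters their convergence bound through one quantity $S$, the worst-case variance of the aggregate, and the weights are chosen to minimize it.

This optimization covers a small part of what a client could do. A client knows which neighbors it heard, so it could adapt its weights in every round. It could also use negative weights, randomize, or process the updates nonlinearly. None of these options changes the messages exchanged between clients or the operation of the PS. This paper determines how much they are worth.

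*Related works.* Saha et al. [3], [4] extend ColRel to private mean estimation, and Song and Choi [5] minimize a similar variance bound for gradient codes with heterogeneous stragglers. These works optimize fixed linear coefficients. We know of no earlier lower bound for general relaying rules in the model of [1].

Without links between clients, ColRel is the Horvitz–Thompson estimator. That estimator is admissible among unbiased estimators [6], and Aronow and Lopatto [7] prove that it is minimax among them for centered bounded data and pairwise independent sampling. Our Theorem 1 extends the independent-sampling case to arbitrary relay graphs. Chen, Valiant and Valiant [8] optimize sample-dependent weights for worst-case data. Their estimator sees the whole sample, whereas here no party does.

One step of our proofs is the standard Gaussian argument for linear rules in quadratic team problems [9], [10]. That argument leaves one signed weight vector for every pattern of links. The main work here is to compare these exponentially many weights with a single nonnegative matrix. Mixtures of priority orders are borrowed from auction theory and polymatroid optimization [11], [12]. The constant $e/(e-1)$ is familiar from correlation gaps [13], although we obtain it from a different inequality.

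### A. Main Contributions

Let $V^\star$ be the minimax variance over all unbiased relaying rules, $S^\star$ the variance of optimized ColRel, and $\bar p$ the largest uplink probability.

- We prove that $V^\star=S^\star$ whenever the inter-client links are reliable.
- For every network we prove $V^\star\ge(1-\bar p)(1-1/e)S^\star$. As $\bar p\to0$, we find the sharp constant for each neighborhood size.
- We introduce *priority relaying*, which is minimax up to a factor $(1+\bar p)/(1-\bar p)$.
- We introduce *compensated relaying*. Its worst-case variance is at most $\min\{S^\star,3V^\star\}$ and can be an arbitrarily small fraction of $S^\star$.
- Without reciprocity, we show that fixed weights of arbitrary sign lose at most a factor of two, and that this factor is sharp.

### B. Paper Organization

Section II defines the model. Section III states the lower bounds for ColRel, and Section IV presents the two new rules. Section V gives extremal networks and a numerical example, and Section VI concludes. The longer proofs are in the appendices.

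## II. System Model for General Relaying

We consider one round of FL with $n$ clients. Client $i$ holds an update $x_i\in\mathbb R^d$, and the PS wants $s=\sum_i x_i$.

### A. Communication Model

We use the model of [1]. The uplink of client $j$ has state $\tau_j\sim\mathrm{Bernoulli}(p_j)$. The link from $i$ to $j$ has state $\tau_{ij}\sim\mathrm{Bernoulli}(p_{ij})$, with $p_{ii}=1$. The uplinks and the pairs $(\tau_{ij},\tau_{ji})$, $i<j$, are mutually independent.

Channel reciprocity is described by the correlation coefficient $\rho_{ij}\in[0,1]$ of $\tau_{ij}$ and $\tau_{ji}$. We set $\rho_{ij}=0$ if either variable is constant.

A client with $p_j>0$ is a *relay*, and sums over $j$ run over relays. We write
$$r_j=\frac{1-p_j}{p_j},\qquad \bar p=\max_j p_j,\qquad \mathcal E=\{(i,j):p_jp_{ij}>0\}.$$
We assume that every $i$ has some $j$ with $(i,j)\in\mathcal E$. Otherwise unbiased aggregation is impossible.

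### B. Relaying of Local Updates

Relay $j$ hears the set $R_j=\{i:\tau_{ij}=1\}$, which contains $j$. A *relaying rule* $f$ lets it transmit
$$y_j=f_j\big(R_j,(x_i)_{i\in R_j},\omega\big)\in\mathbb R^d .$$
Here $\omega$ is shared randomness, independent of the links and the updates. The functions $f_j$ are measurable and may depend on all link statistics. We require only that $y_j$ be square-integrable whenever the updates are.

ColRel is the special case $y_j=\sum_i\tau_{ij}\alpha_{ji}x_i$ with fixed $\alpha_{ji}\ge0$.

### C. PS Aggregation

The PS obtains $\hat s=\sum_j\tau_jy_j$ and adds $\hat s/n$ to the model. A rule is *unbiased* if $\mathbb E\hat s=s$ for all deterministic updates. Define
$$V(f)=\sup\ \mathbb E\|\hat s-s\|^2,\qquad V^\star=\inf_{f\text{ unbiased}}V(f).$$
The supremum is over random updates that are independent of the links and satisfy $\mathbb E\|x_i\|^2\le1$ for all $i$. Such a second-moment bound is exactly what [1, Lemma 6] uses about the updates, and that lemma is where $S$ enters the convergence analysis.

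## III. Unbiasedness and Minimax Variance

### A. The Variance of Unbiased Rules

Put $g_j=p_jy_j$. Averaging over the uplinks gives, for any rule,
$$\mathbb E\|\hat s-s\|^2=\sum_jr_j\,\mathbb E\|g_j\|^2+\mathbb E\Big\|\sum_jg_j-s\Big\|^2.\tag{1}$$

For fixed weights, let $\beta_{ji}=p_jp_{ij}\alpha_{ji}$ be the share of $x_i$ carried by relay $j$. Unbiasedness means $\sum_j\beta_{ji}=1$ for all $i$. Let $\mathcal B^\pm$ be the set of real arrays that satisfy this condition and vanish for $(i,j)\notin\mathcal E$. Let $\mathcal B$ consist of its nonnegative members.

For link costs $b_{ij}\ge0$ with $b_{ii}=0$, define the convex function
$$Q_b(\beta)=\sum_jr_jL_j^2+\sum_{(i,j)\in\mathcal E}b_{ij}\beta_{ji}^2,\qquad L_j=\sum_i\beta_{ji}.$$
With $b^0_{ij}=(1-p_{ij})/(p_jp_{ij})$, the quantity minimized in [1] is
$$S=Q_{b^0}(\beta)+\sum_{i\ne j}p_ip_j\operatorname{Cov}(\tau_{ij},\tau_{ji})\,\alpha_{ij}\alpha_{ji}.\tag{2}$$
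By [1, Appendix C], the coefficients of the updates in $\hat s$ have nonnegative covariances that sum to $S$. Hence ColRel has $V=S$, attained when all updates equal the same unit vector. Let $S^\star=\min_{\mathcal B}S$.

**Lemma 1 (Optimal shares).** *$Q_b$ has a minimizer $\beta^\star$ over $\mathcal B$ with $\beta^\star_{ij}\beta^\star_{ji}=0$ for all $i\neq j$. Put $t_j=r_jL_j^\star$. There are $\lambda_i\ge0$ such that, for $(i,j)\in\mathcal E$,*
$$b_{ij}\beta^\star_{ji}=(\lambda_i-t_j)_+,\qquad \beta^\star_{ji}>0\Rightarrow\lambda_i\ge t_j,\qquad \sum_i\lambda_i=Q_b(\beta^\star).\tag{3}$$

*Proof.* If $\beta_{ij}$ and $\beta_{ji}$ are both positive, subtract their minimum from both and add it to $\beta_{ii}$ and $\beta_{jj}$. This preserves unbiasedness and every $L_j$, and it does not increase $Q_b$.

Half the derivative of $Q_b$ in $\beta_{ji}$ at $\beta^\star$ is $t_j+b_{ij}\beta^\star_{ji}$. Let $\lambda_i$ be its minimum over $j$ with $(i,j)\in\mathcal E$. By optimality, the minimum is attained wherever $\beta^\star_{ji}>0$. This gives the first two statements in (3). Multiplying by $\beta^\star_{ji}$ and summing gives the third. ∎

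**Remark.** The last term of (2) is nonnegative on $\mathcal B$ and vanishes at $\beta^\star$. Therefore $S^\star=\min_{\mathcal B}Q_{b^0}$. The weight optimization of [1] is thus a convex quadratic program, and its value does not depend on reciprocity.

### B. Suboptimality Gap of Fixed Weights

Equal updates are the worst case for ColRel, but they give a weak lower bound for general rules. If the updates are known to be equal, every relay knows $s$ and the graph is irrelevant. We instead use signs whose correlations are ratios of the multipliers $\lambda_i$.

**Lemma 2 (Lower bound for all rules).** *Let $\lambda\in[0,\infty)^n$ and $\Lambda_j=\max_{i\in R_j}\lambda_i$. If $h_j\ge 0$ and $\mathbb E\Lambda_j^2\le r_jh_j$ for every relay $j$, then*
$$\Big(\sum_i\lambda_i\Big)^2\le V^\star\sum_jh_j .$$

We prove Lemma 2 in Appendix A.

**Theorem 1 (Reliable inter-client links).** *If $p_{ij}\in\{0,1\}$ for all $i,j$, then $V^\star=S^\star$.*

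*Proof.* Apply Lemma 1 with $b=b^0=0$. By (3), $\lambda_i\le t_j$ for all $i\in R_j$, so $\Lambda_j^2\le t_j^2=r_jh_j$ with $h_j=r_j(L_j^\star)^2$. Since $\sum_i\lambda_i=\sum_jh_j=S^\star$, Lemma 2 gives $V^\star\ge S^\star$. ColRel attains this value. ∎

**Theorem 2 (Intermittent inter-client links).** *Let $D\ge2$, and suppose that $|\{i:p_{ij}>0\}|\le D$ for every relay $j$. Put $\gamma_D=1-(1-1/D)^D$. Then*
$$(1-\bar p)\,\gamma_D\,S^\star\le V^\star\le S^\star .$$
*For every $D$ there are networks with $D$ clients for which $V^\star/S^\star\to\gamma_D$ as $\bar p\to0$.*

The inequality is proved in Appendix B, and the networks are given in Section V. Since $\gamma_D$ decreases to $1-1/e$, the largest gain over ColRel in the limit of weak uplinks is exactly $e/(e-1)$.

**Remark.** The proof of Lemma 2 uses only the updates $\pm\mathbf e$ for one unit vector $\mathbf e$. The lower bounds derived from it therefore also hold, in every dimension, for deterministic updates with $\|x_i\|\le1$ as in [3], [4].

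## IV. Optimizing the Relaying Rule

### A. Priority Relaying

Given an ordering $o$ of the clients, let $I_j$ be the first client of $R_j$ in that ordering. Put $z_i(o)=\sum_jp_j\Pr(I_j=i)$, let $\mathcal Z$ be the convex hull of the vectors $z(o)$, and define
$$\Phi^\star=\min_{z\in\mathcal Z}\sum_i\frac1{z_i}.\tag{4}$$
This value is finite, because a uniformly random ordering makes every $z_i$ positive.

Fix a distribution on orderings whose mean vector $z$ attains (4). In *priority relaying*, each relay independently draws an ordering from this distribution and transmits
$$y_j=x_{I_j}/z_{I_j}.$$

**Theorem 3 (Weak uplinks).** *Priority relaying is unbiased and has $V\le(1+\bar p)\Phi^\star$. Conversely, $V^\star\ge(1-\bar p)\Phi^\star$.*

We prove Theorem 3 in Appendix C. It determines $V^\star$ up to a factor $1+O(\bar p)$, uniformly over all networks.

### B. Compensated Relaying

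Theorems 2 and 3 lose their force as $\bar p\to1$, and in that regime reciprocity matters. If client $j$ does not hear client $k$, it has evidence that $k$ did not hear $j$. It can then raise the weight of its own update. This is a control variate, and it leads to the rule
$$y_j=\sum_i\tau_{ij}\alpha_{ji}x_i-\sum_{k\ne j}p_k\alpha_{kj}\Big(\mathbb E[\tau_{jk}\mid\tau_{kj}]-p_{jk}\Big)x_j .\tag{5}$$
The correction lowers the link costs from $b^0_{ij}$ to
$$b^1_{ij}=(1-p_ip_j\rho_{ij}^2)\,\frac{1-p_{ij}}{p_jp_{ij}}.$$
Let $T^\star=\min_{\mathcal B}Q_{b^1}$.

**Algorithm 1 (Compensated relaying).**

1. Before training, compute a minimizer $\beta^\star$ of $Q_{b^1}$ as in Lemma 1.
2. Set $\alpha_{ji}=\beta^\star_{ji}/(p_jp_{ij})$ for $(i,j)\in\mathcal E$, and $\alpha_{ji}=0$ otherwise.
3. In each round, exchange updates as in ColRel and transmit (5).

**Theorem 4 (Arbitrary networks).**

*(a) Algorithm 1 is unbiased and has $V=T^\star$. On every network,*
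$$\tfrac13T^\star\le V^\star\le T^\star\le S^\star .$$

*(b) Suppose that all $\rho_{ij}=0$. Let $S^\pm$ be the infimum of $V$ over unbiased fixed weights of arbitrary sign. Then $\frac12S^\pm\le V^\star\le S^\pm$.*

*(c) The constant $\frac12$ in (b) is sharp, and the constant $\frac13$ in (a) cannot be raised above $\frac12$. The ratio $S^\star/T^\star$ is unbounded, even for two clients.*

Parts (a) and (b) are proved in Appendices D and E, and part (c) in Section V. Since (5) is linear and unbiased, the aggregation bound [1, Lemma 6] holds for it with $T^\star$ in place of $S$.

*Computation complexity.* Step 1 is a convex quadratic program in $|\mathcal E|$ variables and is solved once. In each round, the correction costs a constant number of scalar operations per neighbor.

## V. Extremal and Numerical Examples

In the first three examples, links that are not mentioned have probability zero.

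*1) Sharpness of Theorem 2.* Let $n=D$ and $\theta=1-1/D$. Client 1 has an uplink of probability $p$, and
$$p_{i1}=q_i=\frac{\theta^{i-1}(1-\theta)}{1-\theta^i},\qquad\text{so that}\qquad 1-q_i=\frac{1-\theta^{i-1}}{1-\theta^i}.$$
Put $G=D\sum_{i=1}^D\theta^{1-i}$. The only unbiased shares are $\beta_{1i}=1$, and $(1-q_i)/q_i=D(\theta^{1-i}-1)$. Hence
$$pS^\star=(1-p)D^2+G-D^2=G-pD^2 .$$
Now give priority to the largest index. Then $\Pr(I_1=i)=q_i\prod_{k>i}(1-q_k)=\theta^{i-1}/(D\gamma_D)$, so $p\Phi^\star\le\gamma_DG$. By Theorem 3,
$$\frac{V^\star}{S^\star}\le\frac{(1+p)\gamma_DG}{G-pD^2}.$$
The right side tends to $\gamma_D$ as $p\to0$, which matches the lower bound.

*2) Sharpness of the factor two.* Let $n=m+1$, $p_1=m/(m+1)$, and $p_{i1}=1/2$ for $i\ge2$. The shares are again forced, and
$$S^\star=T^\star=S^\pm=\frac{(m+1)^2}{m}+m+1\ge2m .$$
Let the relay normalize by the number $N=|R_1|-1$ of other clients it hears:
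$$g_1=x_1+\sum_{i\ge2}c_ix_i,\qquad c_i=\frac{m\,\tau_{i1}}{(1-2^{-m})N},$$
with $c_i=0$ if $N=0$. By symmetry $\mathbb Ec_i=1$, so this rule is unbiased.

The $c_i$ are exchangeable. Their covariance matrix has eigenvalue $\mu_1=m/(2^m-1)$ on the constant vector, and a single eigenvalue $\mu_2\le\frac m{m-1}\operatorname{Var}(c_2)$ on its complement. Binomial concentration gives
$$\mathbb Ec_2^2=m(1-2^{-m})^{-2}\,\mathbb E[\mathbf 1_{N>0}/N]\to2,$$
so $\mu_2\le1+o(1)$. With $s'=s-x_1$, the error (1) for fixed updates is
$$\frac{\|s\|^2}m+\Big(1+\frac1m\Big)\Big[\mu_1\frac{\|s'\|^2}m+\mu_2\Big(\sum_{i\ge2}\|x_i\|^2-\frac{\|s'\|^2}m\Big)\Big].$$
Since $\mathbb E\|s\|^2\le\mathbb E\|s'\|^2+2m+1$, we obtain $V^\star\le(1+o(1))m$.

*3) Unbounded gain from reciprocity.* Let $n=2$, $p_2=1$, $p_1=p_{12}=p_{21}=1-\varepsilon$, and $\tau_{12}=\tau_{21}$. Then $b^0_{12}=r_1$ and $b^1_{12}=\varepsilon r_1$. Client 2 sends its own update at no cost, so it remains to minimize $r_1(1-a)^2+b_{12}a^2$ over $a=\beta_{21}$. This gives
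$$S^\star=\frac{r_1}2,\qquad T^\star=\frac{\varepsilon r_1}{1+\varepsilon},\qquad \frac{S^\star}{T^\star}=\frac{1+\varepsilon}{2\varepsilon}.$$
The gain is $5.5$ at $\varepsilon=0.1$ and diverges as $\varepsilon\to0$. Examples 2 and 3 prove Theorem 4(c).

*4) The first network simulated in [1].* One client has uplink probability $0.9$ and nine have $0.1$. All pairs are linked with probability $p_c$ and $\rho_{ij}=1$. By (3), the strong client keeps its own update, and each weak client splits its update between itself and the strong client. If $b$ is the cost of that link, the optimal value is $730/9-6400/(90+9b)$. Lemma 2 with $\lambda\equiv1$ gives $V^\star\ge n^2/\sum_jr_j^{-1}=10$.

| $p_c$ | $S^\star$ | $T^\star$ | Lower bound on $V^\star$ |
|---|---|---|---|
| 0.9 | 10.87 | 10.79 | 10 |
| 0.5 | 17.11 | 16.53 | 10 |

At $p_c=0.9$, no unbiased rule lowers the worst-case variance of ColRel by more than 8%.

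## VI. Conclusion

Fixed nonnegative weights are exactly optimal when the inter-client links are reliable, and they lose at most $e/(e-1)$ in the limit of weak uplinks. Reciprocity is the only source of an unbounded loss, and a local correction removes that loss.

The exact worst-case value of $T^\star/V^\star$ remains open; we have shown that it lies between 2 and 3. Our lower bounds concern one round of unbiased aggregation after one exchange between clients. They do not cover biased rules, multiple hops, or schemes that exploit dependence between rounds.

## Appendix A

*Proof of Lemma 2.* Let $\ell_1>\dots>\ell_m\ge0$ be the distinct values of the $\lambda_i$. Let $\zeta_1,\dots,\zeta_{m-1}$ be independent signs with $\mathbb E\zeta_k=\ell_{k+1}/\ell_k$. Define
$$\epsilon_m=1,\qquad \epsilon_k=\zeta_k\epsilon_{k+1},\qquad H=\ell_1\epsilon_1 .$$
Since $\epsilon_1=\zeta_1\cdots\zeta_{k-1}\epsilon_k$, we have
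$$\mathbb E[H\mid\epsilon_k,\dots,\epsilon_m]=\ell_k\epsilon_k .\tag{6}$$
Fix a unit vector $\mathbf e$, and give client $i$ the update $x_i=\epsilon_k\mathbf e$, where $\ell_k=\lambda_i$. By (6), $\mathbb E[H\langle x_i,\mathbf e\rangle]=\lambda_i$. Every unbiased rule $f$ therefore satisfies
$$\sum_i\lambda_i=\mathbb E[H\langle s,\mathbf e\rangle]=\sum_j\mathbb E[H\langle g_j,\mathbf e\rangle].$$

Condition on $R_j$ and $\omega$, and let $k$ be the index with $\ell_k=\Lambda_j$. The updates heard by $j$ are functions of $\epsilon_k,\dots,\epsilon_m$. By (6), we may replace $H$ by $\Lambda_j\epsilon_k$ in the $j$th term. The Cauchy–Schwarz inequality then gives
$$\sum_i\lambda_i\le\sum_j\sqrt{\mathbb E\Lambda_j^2\;\mathbb E\|g_j\|^2}\le\Big(\sum_jh_j\Big)^{1/2}\Big(\sum_jr_j\mathbb E\|g_j\|^2\Big)^{1/2}.$$
By (1), the last sum is at most $V(f)$. ∎

## Appendix B

The proof of Theorem 2 uses the following inequality.

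**Lemma 3.** *Let $D\ge2$, and let $A_1,\dots,A_D$ be independent events with probabilities $q_i$. Let $t,\lambda_1,\dots,\lambda_D\ge0$, with $\lambda_i\le t$ whenever $q_i=1$. Then*
$$\gamma_D\,\mathbb E\max_i\lambda_i^2\mathbf 1_{A_i}\le t^2+\sum_{i:q_i<1}\frac{q_i}{1-q_i}(\lambda_i-t)_+^2 .$$

*Proof.* Write $\gamma=\gamma_D$ and assume $\lambda_1\ge\dots\ge\lambda_D$. Define
$$F_i=\prod_{k\le i}(1-q_k),\qquad \pi_i=q_iF_{i-1},\qquad u_i=1-\gamma F_i .$$
The expectation equals $\sum_i\pi_i\lambda_i^2$. Also $\gamma\pi_i=u_i-u_{i-1}$ and $0<1-\gamma=u_0\le u_i\le1$.

Suppose $F_i>0$. Since $u_i+\gamma F_i=1$, the Cauchy–Schwarz inequality gives
$$\lambda_i^2\le\frac{t^2}{u_i}+\frac{(\lambda_i-t)_+^2}{\gamma F_i}.$$
Multiplying by $\gamma\pi_i$, we get
$$\gamma\pi_i\lambda_i^2\le\Big(1-\frac{u_{i-1}}{u_i}\Big)t^2+\frac{q_i}{1-q_i}(\lambda_i-t)_+^2 .\tag{7}$$
If $F_i=0$, then $\pi_i=0$ or $q_i=1$. In both cases (7) holds without its last term.

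Finally, the inequality of arithmetic and geometric means gives
$$\sum_{i=1}^D\Big(1-\frac{u_{i-1}}{u_i}\Big)\le D\Big(1-(u_0/u_D)^{1/D}\Big)\le D\Big(1-(1-\gamma)^{1/D}\Big)=1 .$$
Summing (7) proves the lemma. ∎

*Proof of the inequality in Theorem 2.* We may assume $\bar p<1$. Take $\beta^\star,\lambda,t$ from Lemma 1 with $b=b^0$. For each relay $j$, apply Lemma 3 with $t=t_j$ to the events $\{\tau_{ij}=1\}$ of positive probability, adding empty events if there are fewer than $D$. The hypothesis holds because $p_{ij}=1$ implies $b^0_{ij}=0$, and then $\lambda_i\le t_j$ by (3). Using (3) again,
$$\gamma_D\,\mathbb E\Lambda_j^2\le r_j^2(L_j^\star)^2+\frac1{p_j}\sum_ib^0_{ij}(\beta^\star_{ji})^2\le\frac{r_j}{1-\bar p}\Big[r_j(L_j^\star)^2+\sum_ib^0_{ij}(\beta^\star_{ji})^2\Big].$$
The brackets sum over $j$ to $S^\star$, and $\sum_i\lambda_i=S^\star$. Lemma 2 gives $V^\star\ge(1-\bar p)\gamma_DS^\star$. ∎

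## Appendix C

For $i\ne j$, define $\Delta_{ij}Y=\mathbb E[Y\mid\tau_{ij},\tau_{ji}]-\mathbb EY$. These operators are orthogonal projections in $L^2$. Different unordered pairs have orthogonal ranges.

*Proof of Theorem 3.* Fix the updates. The rule is unbiased because
$$\mathbb E\hat s=\sum_i\sum_jp_j\Pr(I_j=i)\,x_i/z_i=s .$$
For $j\ne k$, the vectors $g_j$ and $g_k$ are independent given $(\tau_{jk},\tau_{kj})$. Thus
$$\mathbb E\langle g_j-\mathbb Eg_j,\,g_k-\mathbb Eg_k\rangle=\mathbb E\langle\Delta_{jk}g_j,\Delta_{jk}g_k\rangle\le\tfrac12\big(\mathbb E\|\Delta_{jk}g_j\|^2+\mathbb E\|\Delta_{jk}g_k\|^2\big).$$
Bessel's inequality now gives $\mathbb E\|\sum_jg_j-s\|^2\le2\sum_j\mathbb E\|g_j\|^2$. By (1), the error is at most
$$\sum_jp_j(1+p_j)\,\mathbb E\|y_j\|^2\le(1+\bar p)\sum_i\frac{\|x_i\|^2}{z_i}.$$
This proves the upper bound.

For the converse, assume $\bar p<1$ and put $\lambda_i=1/z_i$. First-order optimality in (4) gives $\sum_i\lambda_i^2z_i'\le\Phi^\star$ for every $z'\in\mathcal Z$. Take $z'=z(o)$, where $o$ sorts the clients by decreasing $\lambda_i$. This yields
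$$\sum_jp_j\,\mathbb E\Lambda_j^2\le\Phi^\star .$$
Since $\sum_i\lambda_i=\Phi^\star$, Lemma 2 with $h_j=p_j\mathbb E\Lambda_j^2/(1-\bar p)$ completes the proof. ∎

## Appendix D

Let $\xi_{ij}$ be $\tau_{ij}$ standardized to mean zero and variance one, with $\xi_{ij}=0$ if $\tau_{ij}$ is constant. For $p_{ij}>0$, put $\sigma_{ij}=\sqrt{(1-p_{ij})/p_{ij}}$. Then
$$\tau_{ij}/p_{ij}=1+\sigma_{ij}\xi_{ij},\qquad \mathbb E[\xi_{ij}\mid\tau_{ji}]=\rho_{ij}\xi_{ji}.$$
The second identity holds because every function of a binary variable is affine.

*Proof of the upper bounds in Theorem 4(a).* Fix the updates. Rule (5) reads
$$g_j=\sum_i\beta^\star_{ji}(1+\sigma_{ij}\xi_{ij})x_i-p_j\sum_{k\ne j}\beta^\star_{kj}\sigma_{jk}\rho_{jk}\xi_{kj}\,x_j,$$
where terms with zero share are omitted. Taking expectations shows that it is unbiased.

The means of the $g_j$ contribute $\sum_jr_j\|\sum_i\beta^\star_{ji}x_i\|^2$ to (1). The fluctuations from different pairs of clients are orthogonal, and by Lemma 1 each pair is used in at most one direction.

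Suppose $\beta^\star_{ji}>0$ with $i\neq j$, and write $u=\beta^\star_{ji}\sigma_{ij}x_i$ and $\rho=\rho_{ij}$. This pair adds $u\xi_{ij}$ to $g_j$ and $-p_i\rho u\xi_{ji}$ to $g_i$. Its contribution to (1) is
$$\|u\|^2\Big[r_j+p_i(1-p_i)\rho^2+1-2p_i\rho^2+p_i^2\rho^2\Big]=\|u\|^2\Big(\frac1{p_j}-p_i\rho^2\Big).$$
Consequently,
$$\mathbb E\|\hat s-s\|^2=\sum_jr_j\Big\|\sum_i\beta^\star_{ji}x_i\Big\|^2+\sum_{(i,j)\in\mathcal E}b^1_{ij}(\beta^\star_{ji})^2\|x_i\|^2 .\tag{8}$$
Since $\beta^\star\ge0$, the expectation of (8) over admissible random updates is at most $T^\star$. Equality holds when all updates equal the same unit vector. Finally, $b^1\le b^0$ implies $T^\star\le S^\star$. ∎

## Appendix E

Let $\mathcal K$ be the set of positive semidefinite $n\times n$ matrices with diagonal entries at most one. For $\beta\in\mathcal B^\pm$ and $K\in\mathcal K$, define
$$Q(\beta,K)=\sum_jr_j\sum_{i,l}\beta_{ji}\beta_{jl}K_{il}+\sum_{(i,j)\in\mathcal E}b^1_{ij}\beta_{ji}^2 .$$
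Lemma 4 reduces arbitrary rules to signed shares. Lemma 5 then bounds the benefit of the signs.

**Lemma 4.** *For every $K\in\mathcal K$, we have $V^\star\ge\frac12\inf_{\beta\in\mathcal B^\pm}Q(\beta,K)$.*

*Proof.* Let $M\sim\mathcal N(0,K)$ and $Z\sim\mathcal N(0,I)$ be independent. Put $X=(M+Z)/\sqrt2$ and use the updates $X_i\mathbf e$. Fix an unbiased rule $f$. Keeping only the $\mathbf e$-coordinate of its outputs does not increase (1), so we treat $g_j$ and $s$ as scalars.

*Step 1: linearization.* Let $\Pi$ be the orthogonal projection in $L^2$ onto the linear forms in $X$ whose coefficients are functions of the inter-client link states. Given these states, any linear form in $X$ that is uncorrelated with $X_{R_j}$ is centered and independent of $(X_{R_j},\omega)$. It is therefore orthogonal to $g_j$. Hence
$$\Pi g_j=\sum_ic_{ji}X_i,$$
where $c_{ji}$ depends only on $R_j$ and vanishes if $i\notin R_j$.

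Put $\beta_{ji}=\mathbb Ec_{ji}$. Unbiasedness gives $\mathbb E[(\sum_jg_j-s)X_l]=0$ for every $l$. Each $X_l$ lies in the range of $\Pi$, and $X$ has nonsingular covariance. It follows that $\sum_j\beta_{ji}=1$ for all $i$, so $\beta\in\mathcal B^\pm$.

Since $\Pi s=s$, replacing each $g_j$ by $\Pi g_j$ does not increase (1). The error of the resulting linear rule is the average of its errors on the inputs $M$ and $Z$. By Jensen's inequality, its error on $M$ is at least $\sum_jr_j\mathbb E(\sum_i\beta_{ji}M_i)^2$. This is the first term of $Q(\beta,K)$.

*Step 2: the error on $Z$.* This error equals $\sum_iW_i$, where
$$W_i=\sum_jr_j\mathbb Ec_{ji}^2+\mathbb E\Big(\sum_jc_{ji}-1\Big)^2 .$$
Fix $(i,j)\in\mathcal E$ with $j\ne i$. Among the coefficients of $X_i$, only $c_{ji}$ and $c_{ii}$ can depend on the pair $(\tau_{ij},\tau_{ji})$.

The conditional mean of $c_{ji}$ given this pair is a function of $\tau_{ij}$ that vanishes at zero and has mean $\beta_{ji}$. The conditional mean of $c_{ii}$ is a function of $\tau_{ji}$. Therefore
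$$\Delta_{ij}c_{ji}=u_j\xi_{ij}\ \text{ with }u_j=\beta_{ji}\sigma_{ij},\qquad \Delta_{ij}c_{ii}=-a_j\xi_{ji}$$
for some real $a_j$. If $p_i=0$ or $\tau_{ji}$ is constant, the terms involving $a_j$ below are absent.

Apply Bessel's inequality to each term of $W_i$. With sums over these $j$, we obtain
$$W_i\ge\sum_j\Big[\frac{u_j^2}{p_j}-2\rho_{ij}u_ja_j+\frac{a_j^2}{p_i}\Big]\ge\sum_ju_j^2\Big(\frac1{p_j}-p_i\rho_{ij}^2\Big)=\sum_jb^1_{ij}\beta_{ji}^2 .$$
Summing over $i$ gives the second term of $Q(\beta,K)$. Thus $V(f)\ge\frac12Q(\beta,K)$. ∎

**Lemma 5.** *There is $K\in\mathcal K$ such that $Q(\beta,K)\ge\frac23T^\star$ for all $\beta\in\mathcal B^\pm$.*

*Proof.* Take $\beta^\star,\lambda,t$ from Lemma 1 with $b=b^1$. Let $B$ be a standard Brownian motion, and define
$$M_i=\frac{B(\lambda_i^2)}{\lambda_i},\qquad U_j=\int_0^\infty\varphi(u/t_j^2)\,dB(u),\qquad \varphi(u)=\begin{cases}1,&u\le1,\\ \frac12u^{-3/2},&u>1.\end{cases}$$
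Set $M_i=0$ if $\lambda_i=0$, and $U_j=0$ if $t_j=0$. The covariance matrix $K$ of $M$ belongs to $\mathcal K$.

Put $v_{ij}=t_j/\lambda_i$ if $\lambda_i>t_j$, and $v_{ij}=1$ otherwise. The Itô isometry gives
$$\mathbb EU_j^2=\tfrac98t_j^2,\qquad \mathbb E[U_jM_i]=\lambda_iv_{ij}^2(2-v_{ij}).$$
Let $w(v)=1+v-v^2$, so that $1-v^2(2-v)=(1-v)w(v)$. By (3), for $(i,j)\in\mathcal E$,
$$\lambda_i=\mathbb E[U_jM_i]+b^1_{ij}\beta^\star_{ji}\,w(v_{ij}).$$
Take any $\beta\in\mathcal B^\pm$, multiply by $\beta_{ji}$, and sum:
$$T^\star=\sum_j\mathbb E\Big[U_j\sum_i\beta_{ji}M_i\Big]+\sum_{(i,j)\in\mathcal E}b^1_{ij}\beta^\star_{ji}\,w(v_{ij})\,\beta_{ji}.$$
Since $t_j=r_jL_j^\star$, the Cauchy–Schwarz inequality gives $(T^\star)^2\le C\,Q(\beta,K)$, where
$$C=\tfrac98\sum_jt_jL_j^\star+\sum_{(i,j)\in\mathcal E}b^1_{ij}(\beta^\star_{ji})^2w(v_{ij})^2 .$$
Wherever $\beta^\star_{ji}>0$, (3) gives $t_j=v_{ij}\lambda_i$ and $b^1_{ij}\beta^\star_{ji}=(1-v_{ij})\lambda_i$. Hence $C=\sum_{(i,j)\in\mathcal E}\beta^\star_{ji}\lambda_i\psi(v_{ij})$, where
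$$\psi(v)=\tfrac98v+(1-v)w(v)^2=1+\frac v8+2v(1-v)^2+v^2(1-v)^3 .$$
On $[0,1]$ we have $\psi\le1+\frac18+\frac8{27}+\frac1{16}<\frac32$. Therefore $C\le\frac32T^\star$, and the lemma follows. ∎

*Proof of the lower bounds in Theorem 4.* Lemmas 4 and 5 give $V^\star\ge T^\star/3$, which completes (a).

For (b), all $\rho_{ij}$ vanish, so the $\xi_{ij}$ are pairwise orthogonal. Formula (8) then holds for fixed weights with any shares $\beta\in\mathcal B^\pm$. Thus $S^\pm=\inf_\beta\max_KQ(\beta,K)$.

The set $\mathcal K$ is compact and convex, and $\mathcal B^\pm$ is convex. The function $Q$ is continuous, convex in $\beta$ and affine in $K$. Under these conditions Sion's minimax theorem [14] allows the infimum and maximum to be exchanged. Lemma 4 now gives $V^\star\ge S^\pm/2$. ∎
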